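# Group Inversion Without Enumerating the Group: A New Operator and a Dichotomy for Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Group inversion, the operator that makes lifted variable elimination complete for 2-logvar models, enumerates a permutation group. Its tables can be doubly exponential in the number of logvars. We ask for which potentials this cost can be avoided. Fix a finite set $\Gamma$ of nonnegative rational potentials on a finite range. We introduce *quotient inversion*, an operator that needs only generators of the group. Suppose that $\Gamma$ is balanced, which is the tractability condition for propositional counting, and has a majority polymorphism. Then the operator evaluates every normal-form parfactor model over $\Gamma$, under any ground evidence, to $t$ bits of relative precision. The time is polynomial in $t$, the size of the model and evidence, and the domain sizes, with no bound on the number of logvars. For every other $\Gamma$ the problem is #P-hard, already on models to which group inversion applies. If $\Gamma$ is balanced but has no majority polymorphism, the problem is PSPACE-hard, although its propositional version is polynomial.

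## 1 Introduction

Lifted inference computes with a probabilistic logical model without expanding it into ground factors [19, 22]. The usual measure of success is that, for a fixed model, the running time is polynomial in the domain sizes [25]. Taghipour et al. [24] proved that lifted variable elimination (LVE) meets this standard for all models with at most two logical variables (logvars) per parfactor. To do so they introduced *group inversion*. It applies when the atoms to be summed out contain all logvars of a parfactor, in different orders. The operator lists the group generated by these reorderings and sums out one atom for each group element.

With two logvars the group has at most two elements. With $k$ logvars it can have $k!$, and the operator then builds a table with at least $2^{k!}$ entries. Yet the group is given by a few generators, and the sum it defines is again highly symmetric. This raises a natural question: **when can group inversion itself be lifted, so that it runs in time polynomial in the number of logvars?**

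Earlier work does not answer this question. The liftable classes in [16, 17, 23, 25] concern a fixed model. Beame et al. [7] let the model vary and prove #P-completeness for each fixed number $k\ge2$ of logvars, without restricting the potentials. The closest result is the dichotomy of Cai, Chen and Lu [9], which determines the sets of nonnegative potentials that admit polynomial *propositional* inference. Their algorithm needs the ground model, which is exponential in $k$. Succinct symmetric instances have also been studied for the decision problem [10, 15], where first-order definitions in general raise the complexity by an exponential [15].

We make two contributions. The first is an operator, *quotient inversion*, that eliminates a predicate using only group orders and membership tests. It leaves behind predicates with smaller ranges, to which it can be applied again. The second, our main result, is a classification of all finite sets of nonnegative rational potentials. For each set, either the operator solves all normal-form models in polynomial time, or inference is #P-hard on the models that group inversion was designed for. The tractable sets form a proper subclass of those in [9]. To our knowledge, this is the first such classification for lifted inference with an unbounded number of logvars.

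Sections 2 and 3 give the background. Section 4 defines the operator, and Section 5 extends it to evidence. Section 6 contains the classification, and Section 7 concludes.

## 2 Representation

All predicates have the same finite range $V$. A ground atom is a random variable (randvar) with values in $V$. A *parfactor* $\phi(A_1,\dots,A_r)\mid C$ consists of logvars with finite domains, atoms $A_i$ over these logvars, a constraint $C$, and a potential $\phi:V^r\to\mathbb Q_{\ge0}$. It stands for one ground factor for each substitution that satisfies $C$. A *model* $M$ is a list of parfactors, and its randvars are those that occur in its ground factors.

We assume the usual *normal form* [23]. Any two domains are equal or disjoint, and $C$ says exactly that different logvars of the parfactor take different values. We treat a constant as a logvar with a one-element domain. The standard rewriting into normal form is not polynomial in the number of logvars, so for us this is a real assumption on the input.

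*Evidence* $e$ fixes the values of a list of randvars. We write $Z(M,e)$ for the sum, over all assignments that agree with $e$, of the product of the ground factors. Without evidence we write $Z(M)$. Marginal and conditional probabilities are ratios of such numbers. The numbers can be doubly exponential, so we ask for them in floating point, with a binary exponent.

**Definition 1.** Let $\Gamma$ be a fixed finite set of potentials. The input of $\mathrm{Inference}(\Gamma)$ is a normal-form model $M$ with potentials from $\Gamma$ and explicitly listed domains, evidence $e$, and an integer $t$ in unary. The output is a floating-point number that differs from $Z(M,e)$ by at most $2^{-t}Z(M,e)$.

## 3 Group Inversion and Tractable Potentials

**Group inversion.** Call a model *invertible* if all parfactors have the same logvars $X_1,\dots,X_k$, over one domain, and every atom has the form
$$F(\lambda\mathbf X)=F(X_{\lambda(1)},\dots,X_{\lambda(k)}),\qquad\lambda\in\mathrm{Sym}(k).$$
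After the parfactors of such a model are multiplied, each predicate in turn meets the preconditions of group inversion [24]. The operator closes the permutations between the atoms of that predicate into a group $[\Lambda]$. It multiplies $|[\Lambda]|$ permuted copies of the parfactor, sums out $|[\Lambda]|$ atoms, and takes the $|[\Lambda]|$-th root of the result.

**Balanced potentials.** A nonnegative matrix is *rectangular* if its nonzero entries form blocks $I_1\times J_1,\dots,I_s\times J_s$, with the $I_i$ pairwise disjoint and the $J_i$ pairwise disjoint. It is *block-rank-one* if, in addition, each block has rank one.

Let $\langle\Gamma\rangle$ consist of the functions obtained by applying potentials from $\Gamma$ to variables, multiplying, and summing out some of the variables. The set $\Gamma$ is *balanced* if every function in $\langle\Gamma\rangle$ is block-rank-one under every split of its arguments into row and column arguments. Cai, Chen and Lu [9, Theorem 1] prove that propositional partition functions over $\Gamma$ are computable in polynomial time if $\Gamma$ is balanced, and are #P-hard otherwise.

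**Polymorphisms.** A *polymorphism* of $\Gamma$ is an operation on $V$ that, applied coordinatewise, preserves the support of every potential in $\Gamma$. A *majority* operation satisfies $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. A relation preserved by a majority operation is the conjunction of its binary projections. Conversely, if all relations definable from the supports by conjunction, equality and projection have this property, then there is a majority polymorphism [2].

**Example 1.** Take a chain of partitions of $V$, such as the levels of a taxonomy, ending in singletons. Allow arbitrary unary potentials, and the relations "$x$ and $\pi(y)$ lie in the same block of the $\ell$-th partition", where $\pi$ is a permutation preserving every partition. To sum out $x$, keep its finest constraint, say with $y$, and transfer its other constraints to $y$. The sum over $x$ is then a unary function of $y$. So all definable functions are products of unary functions and rectangular binary relations. Any finite set of these potentials is therefore balanced and has a majority polymorphism. $\Box$

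**Example 2.** The parity relation $x+y+z=0$ on $\mathbb F_2$ is balanced, since it defines only multiples of indicators of subspaces. Its binary projections are full, so it has no majority polymorphism. $\Box$

## 4 A New Operator: Quotient Inversion

### 4.1 Principle

Let $V=\{0,1,2\}$. Let $\sim$ have the classes $\{0\}$ and $\{1,2\}$, and let $\pi$ swap $1$ and $2$. Take an even number $k$ of logvars and a domain of size $k$. Consider positive weights $w_0,w_1,w_2$ on $F(\mathbf X)$ and the hard constraints
$$F(\mathbf X)=\pi(F(\lambda\mathbf X)),\qquad F(\mathbf X)\sim F(\mu\mathbf X),$$
where $\lambda=(1\,2\cdots k)$ and $\mu=(1\,2)$. These permutations generate $\mathrm{Sym}(k)$, so group inversion builds a table with $3^{k!}$ entries.

The second constraint depends only on the $\sim$-class of $F$. Make this class a new predicate $F_\sim$. Given $F_\sim$, the randvars of $F$ interact only within cosets of $\langle\lambda\rangle$, and one value determines a whole coset. Summing over a coset gives $w_0^k$ for the class $\{0\}$ and $2(w_1w_2)^{k/2}$ for the class $\{1,2\}$.

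We have now replaced $F$ by a predicate with a smaller range. On this predicate both constraints are equalities, so the same step applies again, with the group $\langle\lambda,\mu\rangle$. The result is
$$Z=w_0^{k!}+2^{(k-1)!}(w_1w_2)^{k!/2}.$$
We used the orders of two groups, but never listed their elements. The rest of this section shows that the same is possible whenever $\Gamma$ is balanced and has a majority polymorphism. **We assume both properties throughout Sections 4 and 5.**

### 4.2 Admissible Functions and Group Models

We identify a relation with its indicator. Powers of functions are taken entrywise, with $0^s=0$ for every rational $s$. Thus $f^0$ is the support of $f$, and $f^{-1}$ inverts its nonzero entries.

The *admissible* functions form the least class that contains $\Gamma$, equality and the singletons $\{a\}\subseteq V$, and is closed under products, summing out and rational powers. Arguments may be repeated in products. Projections and compositions of admissible relations are admissible.

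**Lemma 1.** *Every admissible function is block-rank-one under every split of its arguments. This requires only that $\Gamma$ is balanced.*

We also need smaller ranges. A *range* is a set $A$ of disjoint nonempty subsets of $V$ such that the relation $\rho_A$, "$x$ and $y$ lie in a common member of $A$", is admissible. The singletons form the range $V$. A function on ranges is admissible if its pullback to $V$ is admissible, where the pullback is zero on arguments that lie in no member.

Admissible functions on ranges have the same closure properties. In particular, a sum over $A$ is a sum over $x\in V$ with the admissible weight $(\sum_y\rho_A(x,y))^{-1}$. An admissible subset of a range is a range. So is its quotient by an admissible equivalence relation, and the graph of the quotient map is admissible. Lemma 1 holds on ranges, because the matrix of a function is a submatrix of the matrix of its pullback.

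**Lemma 2.** *Every admissible function on $r\ge1$ ranges can be written as*
$$f(x_1,\dots,x_r)=\prod_i u_i(x_i)\prod_{i<j}R_{ij}(x_i,x_j),$$
*with admissible unary functions $u_i$ and admissible rectangular relations $R_{ij}$. These are obtained from $f$ by a fixed sequence of sums, products and powers.*

Both lemmas are proved in Appendix A. The unary factors are the vector representation of [9]. We need them to be admissible, so that the operator can be iterated.

A *group model* over a permutation group $G$ has the following parts.

- **Predicates.** Each predicate $F$ has a range $A_F$, an admissible weight $w_F$ on $A_F$, and one randvar $F(g)$ for each $g\in G$.
- **Links.** A link $(F,F',\lambda,R)$, with $\lambda\in G$ and $R$ admissible, requires $(F(g),F'(g\lambda))\in R$ for all $g$. It is a *loop* if $F=F'$.

Its partition function is the sum of $\prod_F\prod_g w_F(F(g))$ over the assignments that satisfy all links. By Lemma 2, a product
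$$\prod_{g\in G}f(F_1(g\lambda_1),\dots,F_r(g\lambda_r))\tag{1}$$
with $f$ admissible can be expressed in a group model. We multiply $u_i$ into $w_{F_i}$ and add the links $(F_i,F_j,\lambda_i^{-1}\lambda_j,R_{ij})$.

Group models cover more than the invertible models. We can take for $G$ the group of all renamings of objects, which is also the starting point of [8, 21].

**Lemma 3.** *Every normal-form model over $\Gamma$ can be converted in polynomial time into a group model with the same partition function.*

*Proof.* Let $G$ be the product of the symmetric groups of the domains. By normal form, $G$ acts transitively on the groundings of each parfactor. Hence the groundings of each atom form one orbit of randvars. Two ground atoms lie in the same orbit exactly when they have the same predicate, the same argument domains and the same pattern of equal arguments.

For each orbit choose a representative $\alpha$, and create a predicate $F_\alpha$ with range $V$ and weight $1$. The stabilizer of $\alpha$ is generated by transpositions. For each such transposition $s$, add the link $F_\alpha(g)=F_\alpha(gs)$. The assignments that satisfy these links correspond bijectively to the assignments of the orbit, with $F_\alpha(g)$ standing for the randvar $g\alpha$.

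For each parfactor $\phi(A_1,\dots,A_r)$ that has a grounding, fix one grounding $\theta$ and write $A_i\theta=\lambda_i\alpha_i$. Let $m$ be the order of the stabilizer of $\theta$. Every grounding equals $g\theta$ for exactly $m$ elements $g$. The product of the ground factors is therefore (1), with $f=\phi^{1/m}$ and $F_i=F_{\alpha_i}$. $\Box$

### 4.3 The Quotient Inversion Operator

**Input and output.** The input is a group model in which all ranges have at most $d$ elements, where $d\ge2$. The output is a group model in which all ranges have fewer than $d$ elements.

A predicate is *large* if its range has exactly $d$ elements. A link is *tight* if it joins large predicates and its relation is a bijection. We write a tight link as $F(g)=\pi(F'(g\lambda))$.

**Step 1 (prune).** While some link does not project onto the whole range of one of its ends, restrict that range to the projection. If a range becomes empty, return $Z=0$.

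**Step 2 (merge).** While a tight link $F(g)=\pi(F'(g\lambda))$ joins different predicates, use it to substitute $F'$ for $F$ everywhere, and multiply $w_F\circ\pi$ into $w_{F'}$.

**Step 3 (partition).** All tight links are now loops. For each large $F$, with tight loops $F(g)=\pi_i(F(g\lambda_i))$, let
$$K=\langle(\lambda_i,\pi_i)\rangle_i\le G\times\mathrm{Sym}(A_F).$$
If $K$ contains some $(1,\pi)$ with $\pi\ne1$, restrict $A_F$ to the fixed points of $\pi$ and return to Step 1. Otherwise $K$ is the graph of a homomorphism $h\mapsto\pi_h$ from $H=\langle\lambda_i\rangle_i$ onto $P=\langle\pi_i\rangle_i$.

Once Step 3 causes no further restriction, apply Steps 4 and 5 to each large predicate $F$ in turn.

**Step 4 (take quotients).** The *kernel* of a link at $F$ relates two values of $F$ when they are compatible with the same values at the other end. Let $E$ be the least set of equivalence relations on $A_F$ that is closed under $P$ and contains the full relation and the kernels at $F$ of all non-tight links. For each $\eta\in E$, create a predicate $F_\eta$ with range $A_F/\eta$ and weight $1$, subject to
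$$F_\eta(g)=[F(g)]_\eta .\tag{2}$$
At each end of a non-tight link where $F$ occurs, replace $F$ by $F_\eta$, where $\eta$ is the kernel at that end. For all $i$ and $\eta$, add the link
$$F_{\pi_i\eta}(g)=\pi_i(F_\eta(g\lambda_i)).\tag{3}$$
Here $\pi_i\eta$ is the image of $\eta$ under $\pi_i$, so $\pi_i$ maps $\eta$-classes to $\pi_i\eta$-classes.

**Step 5 (sum out and scale).** For $a\in A_F$ and $z=(z_\eta)_{\eta\in E}$, compute
$$W(a)=\prod_{\pi\in P}w_F(\pi^{-1}a)^{|H|/|P|},\qquad \Psi(a,z)=W(a)\prod_{\eta\in E}\mathbf 1\big[z_\eta=[a]_\eta\big],\qquad \Phi(z)=\sum_a\Psi(a,z).$$
Delete $F$, its tight loops and the conditions (2). Insert the product $\prod_g\Phi(z(g))^{1/|H|}$, where $z(g)=(F_\eta(g))_{\eta\in E}$, as in (1).

**Remarks.** The root in Step 5 is the scaling step of group inversion [24]. The test in Step 3 is the standard description of the components of a covering graph by a subgroup [14]. Orders and membership in permutation groups are computable from generators in polynomial time [13]. Every table has a size bounded in terms of $\Gamma$ alone.

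## 5 Extension for Evidence

Evidence breaks the symmetry, so we keep it in a separate propositional part. We allow a group model to contain *auxiliary randvars* and *local factors*. A local factor is a single admissible factor of bounded arity. Its arguments are auxiliary randvars and individually named randvars $F(g)$. The partition function now also sums over the auxiliary randvars and includes the local factors in the product. In Lemma 3, the evidence $g\alpha=a$ becomes the local factor $\mathbf 1[F_\alpha(g)=a]$.

Steps 1–3 apply their restrictions and substitutions to the local factors too. Step 5 needs one addition. For each coset $gH$ on which a randvar of $F$ is named, choose a representative $g$ and proceed as follows.

1. Create an auxiliary randvar $Y$ with range $A_F$.
2. Replace each named $F(gh)$ by $\pi_h^{-1}(Y)$.
3. Add the local factor $\Psi(Y,z(g))\,\Phi(z(g))^{-1}$.

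The new factor is the conditional distribution of $F(g)$ given its quotients. Membership tests in $H$ and $K$ determine the cosets and the permutations $\pi_h$.

**Theorem 1.** *Let $\Gamma$ be balanced and have a majority polymorphism. Quotient inversion preserves the partition function, keeps all functions admissible, and leaves only predicates with fewer than $d$ values. It uses polynomial time and polynomially many arithmetic operations on table entries. It increases the total number of predicates, links and local factors by at most a constant factor.*

The proof is in Appendix B.

## 6 Completeness Results

### 6.1 Main Result: A Dichotomy for Sets of Potentials

**Theorem 2.** *Let $\Gamma$ be a finite set of nonnegative rational potentials on a finite range.*

*(a) If $\Gamma$ is balanced and has a majority polymorphism, then $\mathrm{Inference}(\Gamma)$ is solvable in polynomial time.*

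*(b) If $\Gamma$ is balanced and has no majority polymorphism, then $\mathrm{Inference}(\Gamma)$ is solvable in exponential time and is PSPACE-hard. Deciding whether $Z(M,e)>0$ is PSPACE-hard even when $M$ is invertible, $Z(M)>0$, and $e$ mentions a bounded number of randvars.*

*(c) If $\Gamma$ is not balanced, then $\mathrm{Inference}(\Gamma)$ is #P-hard, even for invertible models without evidence.*

*Proof.* (a) The algorithm has three phases.

*Phase 1.* Convert $M$ and $e$ into a group model with local factors. Apply quotient inversion for $d=|V|,|V|-1,\dots,2$. There are constantly many rounds, so by Theorem 1 the model stays of polynomial size. At the end every predicate has a single value. If some link excludes these values, then $Z=0$. Otherwise the predicates contribute the scalar $\prod_F w_F^{|G|}$.

*Phase 2.* Substitute these values into the local factors. What remains is a propositional model of polynomial size on the auxiliary randvars, with admissible factors. By Lemma 2 it is, up to scalar factors, a group model over the trivial group with no local factors. Evaluate it as in Phase 1.

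*Phase 3.* In the first two phases, store each table entry as a gate of a circuit with sums, products and rational powers. There is no subtraction, so we always know exactly which entries are zero. The choices made by the algorithm depend on table entries only through this information. We obtain an exact circuit for $Z(M,e)$.

Suppose the circuit has $c$ gates of fan-in at most two, with constants and exponents of at most $b$ bits. Both $c$ and $b$ are polynomial, since $\log|G|$ is. Evaluate the logarithm of each nonzero gate. The map $(x,y)\mapsto\ln(e^x+e^y)$ is 1-Lipschitz in the maximum norm. Thus one gate amplifies absolute errors by at most $2^{O(b)}$, and all logarithms have absolute value $2^{O(bc)}$. Working with $t+O(bc)$ bits gives $\ln Z(M,e)$ to within $2^{-t-2}$, from which we read off the exponent and mantissa.

(b) By Lemma 1, $\Gamma$ remains balanced when the singletons are added. The ground model has exponential size, so the algorithm of [9] evaluates it in exponential time. The lower bound is proved in Appendix C.

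(c) A propositional model is an invertible model with one logvar and one object. Its partition function has a known denominator and polynomially many bits, so a polynomial $t$ determines it exactly. The claim follows from [9]. $\Box$

### 6.2 Significance of the Result

Unless $\mathrm{FP}=\#\mathrm P$, Theorem 2 says that $\mathrm{Inference}(\Gamma)$ is polynomial exactly when $\Gamma$ is balanced and has a majority polymorphism. In this sense quotient inversion is complete: if *any* algorithm handles the invertible models over $\Gamma$ in polynomial time, then quotient inversion handles *all* normal-form models over $\Gamma$. The criterion is decidable, because balance is decidable [9] and there are finitely many ternary operations on $V$.

The algorithm places no restriction on the shape of the parfactors beyond normal form. Atoms may have any arity and may overlap in any way. The degree of the polynomial does not depend on the number $k$ of logvars, whereas grounding and applying [9] takes time $n^{\Theta(k)}$ on a domain of size $n$.

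Case (b) shows that propositional tractability does not always survive lifting. It contains the parity relation of Example 2. For that relation the PSPACE bound is tight. The partition function is zero or a power of two, determined by the ranks of two exponentially large matrices. Rank is in uniform NC [20], so these ranks are computable in polynomial space.

Finally, some potentials rule out even a singly exponential version of group inversion, unless $\mathrm{EXP}=\mathrm{NEXP}$.

**Theorem 3.** *Let $\Gamma$ consist of the eight Boolean clauses on three variables. Deciding whether $Z(M)>0$ for an invertible model over $\Gamma$ is NEXP-complete.*

The proof is in Appendix D.

## 7 Conclusion

For a fixed finite set of nonnegative rational potentials, we determined when the enumeration in group inversion can be replaced by a polynomial computation, assuming $\mathrm{FP}\ne\#\mathrm P$. The operator that achieves this also applies to arbitrary normal-form models and ground evidence. We do not know whether every set in case (b) of Theorem 2 admits a polynomial-space algorithm. The corresponding classification for most probable assignments also remains open.

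# Appendix

## A Proofs of Lemmas 1 and 2

**Lemma 1.** The definition of balance makes sense for real-valued functions. Each admissible function is built in finitely many steps. It therefore suffices to show that a balanced set $\Gamma'$ stays balanced under each of the following additions. We use that submatrices of block-rank-one matrices are block-rank-one.

*A function in $\langle\Gamma'\rangle$.* This does not change $\langle\Gamma'\rangle$.

*A singleton.* Consider an expression that uses it. Remove the singleton factors, and turn the summed variables that carried them into row arguments. This gives a block-rank-one matrix. Apart from zero rows and columns, the original matrix is a submatrix of it.

*Equality.* Contract each class of variables joined by equality factors. Make the class a row argument if it contains one, otherwise a column argument if it contains one, and otherwise a summed variable. This gives a block-rank-one matrix $N$. Apart from zero rows and columns, the original matrix is block diagonal, indexed by the values of the classes that contain both row and column arguments. Each diagonal block is a submatrix of $N$.

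*A power $f^s$ with $f\in\Gamma'$.* Regard $s$ as a real parameter in an expression that uses $f^s$. The zero pattern of the resulting matrix does not depend on $s$. For positive integers $s$, the matrix comes from $\langle\Gamma'\rangle$ and is block-rank-one. Each $2\times2$ minor inside a block has the form $\sum_jc_j\beta_j^s$, with distinct $\beta_j>0$, and vanishes at all positive integers. The Vandermonde determinant shows that every $c_j$ is zero. So the minor vanishes for all $s$. $\Box$

**Lemma 2.** A majority polymorphism preserves equality and singletons. Products, sums and powers act on supports as conjunction, projection and the identity. The polymorphism therefore preserves the support of every admissible function on $V$.

The case $r=1$ is trivial, so let $r\ge2$. Let $R_{ij}$ be the projection of the support of $f$ onto positions $i,j$. It is admissible, and it is rectangular by Lemma 1. Applying [2] to the pullback of $f$ shows that the support of $f$ is the conjunction of the $R_{ij}$.

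Let $f_i(x_1,\dots,x_i)$ be the sum of $f$ over its other arguments, and put $u_1=f_1$. For $i>1$, view $f_i$ as a matrix with columns indexed by $x_i$. It is block-rank-one, so the rows of a block become equal when normalized. Each column belongs to at most one block. Hence the nonzero entries of $f_i\,f_{i-1}^{-1}$ depend only on $x_i$, and they are given by the admissible function
$$u_i(x_i)=\Big(\sum_{x_1,\dots,x_{i-1}}f_i\,f_{i-1}^{-1}\Big)\Big(\sum_{x_1,\dots,x_{i-1}}f_i^{\,0}\Big)^{-1}.$$
On the support of $f$, the product $\prod_iu_i$ telescopes to $f$. $\Box$

## B Proof of Theorem 1

**Steps 1–3.** Step 1 removes only values that cannot occur, since a link constrains every randvar at each of its ends. Step 2 is a bijective substitution.

In Step 3, the conditions $F(g)=\pi(F(g\lambda))$ and $F(g)=\pi'(F(g\lambda'))$ for all $g$ imply $F(g)=\pi\pi'(F(g\lambda\lambda'))$. So the tight loops imply the corresponding condition for every element of the finite group $K$. If $(1,\pi)\in K$, then every value of $F$ must be fixed by $\pi$, which justifies the restriction.

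All functions stay admissible. In particular, the graph of each $\pi\in P$ is a composition of admissible relations, and its set of fixed points is the diagonal of that graph.

**Step 4.** After Steps 1–3, every link is rectangular and projects onto both ranges. Its kernel at $F$ is the composition of the link with its converse, and is therefore admissible. The link depends on $F$ only through the class of this kernel.

If the kernel is equality, the link has $d$ blocks. The other range has at most $d$ elements, so the link is then a bijection between large ranges, and is tight. Thus no kernel of a non-tight link is equality. The same holds for the images of these kernels under $P$ and, since $d\ge2$, for the full relation. All new ranges therefore have fewer than $d$ elements.

The new randvars are determined by (2), and (3) follows from (2) and the tight loops. So Step 4 preserves the partition function. Replacing one end of a link by its quotient changes neither the projection nor the kernel at the other end. The argument therefore remains valid for the large predicates processed later.

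**Step 5.** Fix values of all randvars of the predicates other than $F$, satisfying (3). Composing the links (3) gives
$$F_{\pi_h\eta}(g)=\pi_h(F_\eta(gh))\qquad(g\in G,\ h\in H,\ \eta\in E).\tag{4}$$
Ignore the local factors for the moment. The randvars of $F$ now occur only in their weights, the tight loops and (2). The sum over them therefore factors over the cosets $gH$.

Consider one coset. Since $h\mapsto\pi_h$ is a homomorphism, the tight loops hold on it exactly when $F(gh)=\pi_h^{-1}(a)$ for all $h\in H$, where $a=F(g)$ is arbitrary. For such an assignment, condition (2) at $gh$ says that $F_\eta(gh)=[\pi_h^{-1}a]_\eta$. By (4), this is equivalent to $F_{\pi_h\eta}(g)=[a]_{\pi_h\eta}$. Because $E$ is closed under $P$, the conditions (2) hold on the whole coset exactly when they hold at $g$.

Each element of $P$ has $|H|/|P|$ preimages in $H$, so the weights on the coset multiply to $W(a)$. The assignment thus contributes $\Psi(a,z(g))$, and the coset sums to $\Phi(z(g))$. This sum does not depend on the choice of representative. Hence $\Phi(z(g))$ is constant on each coset, and the product over cosets equals $\prod_{g\in G}\Phi(z(g))^{1/|H|}$.

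Now restore the local factors. On a coset with a named randvar, we keep the sum over $a$, as the sum over $Y$. The inserted product contributes $\Phi(z(g))$ on this coset, and the new local factor contributes $\Psi(Y,z(g))\Phi(z(g))^{-1}$. Their product is $\Psi(Y,z(g))$. This also holds when $\Phi(z(g))=0$, because then $\Psi(Y,z(g))=0$. So the partition function is preserved. The functions $W$, $\Psi$ and $\Phi$ are admissible by construction.

**Complexity.** Every restriction shrinks a range and every merge removes a predicate, so Steps 1–3 take linearly many iterations. Step 3 needs at most $d!$ membership tests per predicate and iteration.

The size of $E$ is bounded by the number of partitions of $V$. Each predicate and each tight loop thus gives rise to constantly many predicates and links. Each named randvar gives rise to at most one local factor, of arity at most $|E|+1$. $\Box$

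## C Proof of the Lower Bound in Theorem 2(b)

### C.1 Linear equations with shifts

Fix a prime $p$, and let $G=\mathbb F_p^m$, with unit vectors $e_j$. A *shift system* has unknown functions $G\to\mathbb F_p$ and equations of the form
$$\alpha_1f_1(g+s_1)+\alpha_2f_2(g+s_2)+\alpha_3f_3(g+s_3)=0\quad\text{for all }g\in G,\tag{5}$$
where $s_i\in G$ and all $\alpha_i\ne0$. The unknowns in an equation need not be distinct.

**Lemma 4.** *For every prime $p$, it is PSPACE-hard to decide whether a shift system has a solution with $f^*(0)=1$, for a given unknown $f^*$.*

The proof simulates a machine by binomial relations, in the spirit of Mayr and Meyer [18].

*Proof.* Take a deterministic machine with $\ell$ binary cells, whose state includes the head position. A transition $(q,b)\to(q',b')$ reads $b$ from the cell $i$ determined by $q$, and writes $b'$ there. Accepting states have no transitions. Deciding whether the machine accepts from a given configuration $(q_0,x_0)$ is PSPACE-complete.

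Let $m=2\ell$, with coordinates indexed by pairs $(i,b)$. Define the commuting operators
$$\Delta_{i,b}f(g)=f(g+e_{i,b})-f(g),\qquad \Delta_x=\prod_i\Delta_{i,x_i}\quad(x\in\{0,1\}^\ell).$$
Take one unknown $f_q$ for each state, and require:

- $\Delta_{i,b}f_q=\Delta_{i,b'}f_{q'}$ for each transition $(q,b)\to(q',b')$ on cell $i$;
- $f_q=0$ for each accepting state $q$;
- $f^*=\Delta_{x_0}f_{q_0}$.

These conditions can be put in the form (5) with polynomially many extra unknowns. Indeed, $\Delta_{i,b}f=f'$ has this form, and $f=0$ can be written as $f+f-f=0$.

If the machine moves from $(q,x)$ to $(q',x')$ on cell $i$, applying $\prod_{j\ne i}\Delta_{j,x_j}$ to the transition equation gives $\Delta_xf_q=\Delta_{x'}f_{q'}$. So if the machine accepts, then $f^*=0$ in every solution.

Suppose it does not accept. Let $U$ be the set of configurations from which it does not accept, and put
$$f_q(g)=\sum_{x:\,(q,x)\in U}\ \prod_i g_{i,x_i}.$$
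On these multilinear polynomials, $\Delta_{i,b}$ acts as the partial derivative in $g_{i,b}$. By determinism, a configuration lies in $U$ exactly when its successor does. Hence the two sides of each transition equation have the same monomials. For accepting $q$ the sum is empty, and $\Delta_{x_0}f_{q_0}=1$. This gives a solution with $f^*(0)=1$. The lemma follows because PSPACE is closed under complement. $\Box$

### C.2 An algebraic fact

We index the arguments of a polymorphism $\psi:V^I\to V$ by a finite set $I$. It is *idempotent* if it maps each constant tuple to that constant. For $\sigma:I\to J$, its *minor* is $\psi^\sigma(u)=\psi(u\circ\sigma)$.

**Fact.** *If $\Gamma$ is balanced and has no majority polymorphism, then there is a prime $p$ with the following property. One can assign to each idempotent polymorphism $\psi:V^I\to V$ a vector $c(\psi)\in\mathbb F_p^I$, with coordinate sum $1$, such that*
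$$c(\psi^\sigma)_j=\sum_{i:\,\sigma(i)=j}c(\psi)_i .$$

This combines published results. By Lemma 1, all relations definable from the supports by conjunction, equality and projection are rectangular. So $\Gamma$ has a Mal'tsev polymorphism, that is, one satisfying $\psi(x,y,y)=\psi(y,y,x)=x$ [12]. Add all singletons to the supports, so that the polymorphisms are exactly the idempotent ones.

A finite structure with all singletons, a Mal'tsev polymorphism and bounded width has a majority polymorphism [11]. Our structure therefore does not have bounded width. By the bounded width theorem [4], in the form given in [5], it pp-constructs the ternary linear equations over some $\mathbb F_p$. By [6, Theorem 1.3], there is then a minor-preserving map from its polymorphisms to those of the linear equations. The latter are the operations $\sum_ic_ix_i$ with $\sum_ic_i=1$.

### C.3 The reduction

Let $p$ be the prime from the Fact, and take a shift system from Lemma 4. We first build a model with randvars $F(g)$ for $g\in G$. We use the standard encoding of values by polymorphisms [3]. The extra difficulty is that $\Gamma$ need not contain equality or singletons.

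**Predicates.** Create a predicate $T_a$ for each $a\in V$. Create a predicate $f_u$ for each unknown $f$ and each nonconstant $u\in V^{\mathbb F_p}$.

For an equation $Q$ of the form (5), let $S=\{y\in\mathbb F_p^3:\sum_i\alpha_iy_i=0\}$. For $v\in V^S$ define
$$Q[v](g)=\begin{cases}T_a(g)&\text{if $v$ is constant with value $a$},\\ (f_i)_u(g+s_i)&\text{if $v(y)=u(y_i)$ for all $y$, with $u$ nonconstant},\\ Q_v(g)&\text{otherwise, where $Q_v$ is a new predicate}.\end{cases}$$
This is unambiguous, because any two coordinates of $S$ take all pairs of values.

**Parfactors.** For each $\phi\in\Gamma$, of arity $r$, add the following factors for all $g$.

1. The factor $\phi(Q[v_1](g),\dots,Q[v_r](g))$, for each equation $Q$ and all $v_1,\dots,v_r\in V^S$ such that $\phi(v_1(y),\dots,v_r(y))>0$ for every $y\in S$.
2. The factor $\phi(T_{a_1}(g),\dots,T_{a_r}(g))$, for each tuple $(a_1,\dots,a_r)$ in the support of $\phi$.
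3. Each factor obtained from one of type 2 by replacing $g$ with $g+e_j$ in a single position, for any $j$.

**Evidence.** Set $T_a(0)=a$ for all $a$, and $f^*_u(0)=u(1)$ for all nonconstant $u$. This mentions at most $|V|^p$ randvars. A predicate that occurs in no factor is left out of the model and the evidence. In the argument below we give it values that agree with the evidence.

**From solutions to assignments.** Given a solution of the system, put
$$T_a(g)=a,\qquad f_u(g)=u(f(g)),\qquad Q_v(g)=v(y),$$
where $y=(f_i(g+s_i))_{i=1}^3\in S$. Then $Q[v](g)=v(y)$ for every $v$, so all factors are positive. The zero solution shows that the partition function is positive. A solution with $f^*(0)=1$ gives an assignment that also satisfies the evidence.

**From assignments to solutions.** Take an assignment of positive weight that satisfies the evidence. We first show that we may assume $T_a(g)=a$ for all $a$ and $g$.

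Fix $\phi$ and a position $i$. Call two values *twins* if they have the same nonempty set of completions to a tuple in the support of $\phi$. Since $\phi$ is rectangular under the split that separates position $i$, two values with one common completion are twins.

Let $a$ occur at position $i$ of a tuple in the support. The factors of types 2 and 3 for this tuple show that $T_a(g)$ and $T_a(g+e_j)$ have a common completion. The $e_j$ generate $G$, so every $T_a(g)$ is a twin of $T_a(0)=a$.

By construction, $T_a$ appears at position $i$ of a factor with potential $\phi$ only if $a$ occurs at that position in the support. We can therefore replace the value of $T_a(g)$ by $a$, one occurrence at a time, and every factor stays positive. This proves the claim.

The factors of type 1 now say that $\psi_{Q,g}:v\mapsto Q[v](g)$ is an idempotent polymorphism. For an unknown $f$, let $\psi_{f,g}$ map a nonconstant $u$ to $f_u(g)$, and a constant $u$ to its value. The minor of $\psi_{Q,g}$ along the $i$-th projection $S\to\mathbb F_p$ is $\psi_{f_i,g+s_i}$. Every unknown occurs in an equation, so each $\psi_{f,g}$ is an idempotent polymorphism. Define
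$$f(g)=\sum_{x\in\mathbb F_p}c(\psi_{f,g})_x\,x .$$
By the Fact,
$$\big(f_i(g+s_i)\big)_{i=1}^3=\sum_{y\in S}c(\psi_{Q,g})_y\,y\ \in S,$$
so all equations hold. By the evidence, $\psi_{f^*,0}$ is the projection $u\mapsto u(1)$. This is a minor of the unary identity, so its vector is the unit vector at $1$. Hence $f^*(0)=1$.

**An invertible model.** Embed $G$ in $\mathrm{Sym}(k)$, for $k=pm$, by mapping the $e_j$ to disjoint $p$-cycles. Write $\lambda_s$ for the image of $s$. Take $k$ logvars over a domain of size $k$, and write each atom $F(g+s)$ as $F(\lambda_s\mathbf X)$. This gives an invertible model $M$ of polynomial size.

Its groundings are the elements of $\mathrm{Sym}(k)$. Its ground model is a disjoint union of copies of the model above, one for each coset of $G$. Place the evidence on one copy. Then $Z(M)>0$, and $Z(M,e)>0$ exactly when the shift system has a solution with $f^*(0)=1$. $\Box$

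## D Proof of Theorem 3

The ground model has exponential size, so the problem is in NEXP. For hardness we reduce from the following NEXP-complete problem [1]. Given a Boolean formula $B$, decide whether there is a function $f:\{0,1\}^\ell\to\{0,1\}$ such that
$$B(y,u_1,u_2,u_3,f(u_1),f(u_2),f(u_3))$$
holds for all bit strings $y,u_1,u_2,u_3$ of the specified lengths.

Let $G=\mathbb F_2^m$, where $m=|y|+3\ell$. Introduce predicates $C_1,\dots,C_m$, with $C_j(g+e_j)\ne C_j(g)$ and $C_j(g+e_i)=C_j(g)$ for $i\ne j$. Their solutions are exactly the translations $C(g)=g+c$. So $C(g)$ ranges over all strings $(y,u_1,u_2,u_3)$.

Introduce predicates $F_1,F_2,F_3$, and require $F_i$ to be invariant under the unit vectors outside the block $u_i$. Then $F_i(g)=f_i(u_i)$ for an arbitrary function $f_i$. At every $g$, require $B(C(g),F_1(g),F_2(g),F_3(g))$. Also require, for $i=2,3$, that $u_1=u_i$ implies $F_1(g)=F_i(g)$. This last condition forces $f_1=f_2=f_3$, so the conditions are satisfiable exactly when $f$ exists.

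With one additional predicate per gate, all conditions become clauses of length three. Shorter clauses are padded by repeating an atom. The embedding at the end of Appendix C turns them into an invertible model. $\Box$
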